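\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\B{\mathbb B}
\def\Q{{\cal Q}}
\def\G{{\cal G}}
\def\T{{\cal T}}
\def\Th{\Theta}
\def\ox{\bar x}
\def\lm{\lambda}
\def\olm{\bar\lambda}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{{\rm dist}}
\def\gph{{\rm gph}\,}
\def\rge{{\rm rge}\,}
\def\rank{{\rm rank}\,}
\def\h{\hfill$\triangle$\medskip}

\begin{document}
\begin{center}
{\bf EXACT ORDER OF THE GRAPHICAL DERIVATIVE APPROXIMATION\\
IN SECOND-ORDER AND SYMMETRIC CONE PROGRAMMING}
\end{center}
\begin{center}
Claude\\
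Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Let the system $\Phi(x)\in\Th$ satisfy the metric subregularity constraint qualification, where $\Th$ is a nonpolyhedral symmetric cone and $\Phi$ has a Lipschitz Hessian. The graphical derivative of the associated normal cone mapping is known to approximate this mapping with an error $o(t)$ at distance $t$ from the reference point. We find the best power of $t$ that can replace $o(t)$. If $\Th$ has $J$ irreducible factors and rank $d+J$, then the error is $O(t^{1+\alpha})$, where $\alpha=1/(2^{d+1}-1)$ for $J=1$ and $\alpha=2^{-d-1}$ for $J\ge2$. For every such cone this order is attained by a convex feasible set with quadratic data satisfying the Robinson constraint qualification. Thus the worst-case order is $4/3$ for one Lorentz cone, $1+2^{-J-1}$ for $J\ge 2$ Lorentz cones, and $1+1/(2^r-1)$ for the semidefinite cone of order $r\ge2$. At the vertex of one Lorentz cone we prove a dichotomy. The order is exactly $4/3$ if the multiplier is unique, lies on the boundary of the polar cone, is nonzero, and exact duality fails for an associated linear conic program in some direction from the kernel of the Jacobian. It is at least $3/2$ in all other cases. For convex feasible sets the same exponents govern the directional expansion of the metric projection.}

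\section{Introduction}

We study how accurately the {\em graphical derivative} approximates the {\em normal cone mapping} $N_\Gamma$ of the constraint set
\begin{equation}\label{CS}
\Gamma:=\big\{x\in\R^n\,\big|\,\Phi(x)\in\Th\big\}.
\end{equation}
The basic case is the {\em Lorentz cone} $\Th=\Q_{m+1}:=\{(s_0,s)\in\R\times\R^m\,|\,\|s\|\le s_0\}$, where we always take $m\ge2$. We also allow products of Lorentz cones, semidefinite cones, and all other nonpolyhedral {\em symmetric cones}.

Hang, Mordukhovich and Sarabi \cite[Theorem~5.1]{hms} calculated the graphical derivative of $N_\Gamma$ for the Lorentz cone under the {\em metric subregularity constraint qualification} (MSCQ), with no nondegeneracy assumption. This followed the polyhedral results of \cite{go,ch}. The formula was then proved for ${\cal C}^2$-cone reducible sets by Gfrerer and Mordukhovich \cite{gm} and for parabolically regular convex sets by Mohammadi, Mordukhovich and Sarabi \cite{mms}. These results are qualitative: at distance $t$ from the reference point, the graph of $N_\Gamma$ and its tangent cone are $o(t)$ apart. In the polyhedral case the proof uses linear programming duality. For the Lorentz cone, \cite{hms} replaces it by an {\em approximate duality} theorem and a diagonal argument, which gives no rate. This leaves two questions. Which power of $t$ can replace $o(t)$? Does the loss of exact duality affect the mapping $N_\Gamma$ itself, or only the proof?

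The closest quantitative results that we know concern metric projections. The projection onto a symmetric cone is strongly semismooth \cite{ss}, and so is the projection onto an affine slice of one Lorentz cone \cite{wx}. In these cases the error is $O(t^2)$. In the negative direction, Chen, Ma and Sun \cite{cms} used $2k-1$ linear second-order cone constraints to construct a set whose projection is at most $1/(2^k-1)$-order semismooth. They give no estimate in the positive direction.

We answer both questions. Write $\Th=\Th_1\times\dots\times\Th_J$ with irreducible factors of ranks $r_j$, and put
\begin{equation}\label{alpha}
d=d(\Th):=\sum_{j=1}^J(r_j-1),\qquad
\alpha(\Th):=\begin{cases}\dfrac1{2^{d+1}-1}&\mbox{if }J=1,\\[2ex] \dfrac1{2^{d+1}}&\mbox{if }J\ge2.\end{cases}
\end{equation}
The cone is nonpolyhedral exactly when $d\ge1$. For such cones, under MSCQ and a Lipschitz condition on $\nabla^2\Phi$, we prove that the error is $O(t^{1+\alpha(\Th)})$. We also show that {\em for every} $\Th$ with $d\ge 1$ this order is attained, even with $\Phi$ quadratic, $\Gamma$ convex, and the Robinson constraint qualification (RCQ) satisfied. The main cases are as follows.
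\begin{center}
\begin{tabular}{l|c}
cone $\Th$&exact worst-case order\\\hline
one Lorentz cone&$4/3$\\
one Lorentz cone times $\R^k_+$, $k\ge1$&$5/4$\\
product of $J\ge2$ Lorentz cones&$1+2^{-J-1}$\\
semidefinite cone ${\cal S}^r_+$, $r\ge2$&$1+1/(2^r-1)$
\end{tabular}
\end{center}
The simplest extremal set is $\{(z,\xi,\tau)\,|\,(\tau+z,\tau-z,2\xi^2)\in\Q_3\}$, taken at the origin with the normal $(0,0,-1)$. At the vertex of one Lorentz cone we identify {\em all} systems for which the order $3/2$ fails. They are those in case (LMS2) of \cite[Proposition~4.1]{hms} for which exact duality fails in some direction from $\ker\nabla\Phi(\ox)$, and each of them has order exactly $4/3$.

The proofs use the H\"older error bounds of Sturm \cite{st} and Louren\c co \cite{lo}, and the examples use chains of quadratic constraints of the type found in \cite{st,ls,cms}. That nonattainment in a linearized problem may produce fractional exponents is familiar from sensitivity analysis; see \cite[Chapter~4]{bs}. Error bounds combined with a square-root estimate give only the exponent $2^{-d-1}$, which is not optimal for irreducible cones. The additional work lies in improving it there by a complementarity argument, and in showing that any second factor destroys the improvement.

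Section~2 collects the required background. Section~3 bounds the error by two distances, one primal and one dual. Section~4 proves the upper estimate, and Section~5 proves the dichotomy for the Lorentz cone. Section~6 gives the extremal examples and applications to projections and isolatedly calm variational systems. Section~7 lists what remains open.

We follow the notation of \cite{rw}. The closed unit ball is $\B$, the polar of a cone $K$ is $K^*$, and $s_+:=\max\{s,0\}$. The letter $C$ denotes positive constants that depend only on the fixed data and may change from line to line. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$.

\section{Preliminaries from Variational Analysis and Symmetric Cones}

Throughout, $\Phi\colon\R^n\to\E$ is ${\cal C}^2$-smooth, $\ox\in\Gamma$, and $\ox^*\in N_\Gamma(\ox)$, where $N_\Gamma$ is the limiting normal cone. We use two assumptions, each required for all $x$ near $\ox$:

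\smallskip
{\bf(A1)} $\|\nabla^2\Phi(x)-\nabla^2\Phi(\ox)\|\le L\|x-\ox\|$ for some $L\ge0$.

{\bf(A2)} (MSCQ) $\dist(x;\Gamma)\le\kappa\,\dist(\Phi(x);\Th)$ for some $\kappa>0$.
\smallskip

\noindent Assumption (A2) follows from RCQ. When $\Phi(\ox)=0$, RCQ means that $\rge\nabla\Phi(\ox)$ meets ${\rm int}\,\Th$. By \cite[Proposition~2.1]{gm}, (A2) implies that for every $x\in\Gamma$ near $\ox$ and every $x^*\in N_\Gamma(x)$ there is $\lm$ with
\begin{equation}\label{mult}
\lm\in N_\Th\big(\Phi(x)\big),\qquad\nabla\Phi(x)^*\lm=x^*,\qquad\|\lm\|\le\kappa\|x^*\|.
\end{equation}
Define
$$
\G:=\gph N_\Gamma-(\ox,\ox^*),\qquad\T:=T_{\gph N_\Gamma}(\ox,\ox^*).
$$
The tangent cone $\T$ is the graph of the graphical derivative $DN_\Gamma(\ox,\ox^*)$.

\begin{Definition}{\bf(order of the graphical expansion).}\label{order}
Let $q>1$. The mapping $N_\Gamma$ has an {\sc expansion of order $q$} at $(\ox,\ox^*)$ if for all small $\zeta$ we have
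$$
\dist(\zeta;\T)\le C\|\zeta\|^q\ \mbox{ when }\zeta\in\G,\qquad
\dist(\zeta;\G)\le C\|\zeta\|^q\ \mbox{ when }\zeta\in\T.
$$
This order is {\sc exact} if, in addition, $\dist(\zeta;\T)\ge C^{-1}\|\zeta\|^q$ for some nonzero $\zeta\in\G$ arbitrarily close to the origin.
\end{Definition}

We recall some facts from \cite{fk}. A symmetric cone $\Th$ is the cone of squares of a Euclidean Jordan algebra $(\E,\circ)$. We use the trace inner product, for which $\Th^*=-\Th$ and $\la a\circ b,u\ra=\la a,b\circ u\ra$. The irreducible symmetric cones are $\R_+$ (rank one), the Lorentz cones (rank two), the positive semidefinite Hermitian matrices of order $r\ge3$ over the reals, complex numbers or quaternions (rank $r$), and those of order three over the octonions.

The rank of $a\in\Th$ is the number of its nonzero eigenvalues. Elements of rank one generate extreme rays, and elements of full rank form the interior. Let $c$ be the sum of the spectral idempotents of $a$ with positive eigenvalues. Then $\E$ is the orthogonal sum of the eigenspaces $\E_1,\E_{1/2},\E_0$ of $u\mapsto c\circ u$. The face $\Th\cap a^\perp$ is the cone of squares of the subalgebra $\E_0$ and has rank $\rank\Th-\rank a$. If $\Th$ is irreducible, then this face is irreducible or equals $\{0\}$. We put $d(\{0\}):=0$.

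\begin{Lemma}{\bf(H\"older error bounds \cite{st,lo}).}\label{eb}
Let $F=\Th\cap a^\perp$ with $a\in\Th$ {\rm(}possibly $a=0${\rm)}, and let $M$ be an affine subspace with $F\cap M\ne\emptyset$. Let $\ell$ be either $d(F)$, or $\rank F-\rank\bar y$ for some $\bar y\in F\cap M$. Then, for $y$ in a bounded set,
$$
\dist(y;F\cap M)\le C\big(\dist(y;F)+\dist(y;M)\big)^{2^{-\ell}}.
$$
\end{Lemma}
{\bf Proof.} By linear algebra we may replace $\E$ and $M$ by ${\rm span}\,F$ and $M\cap{\rm span}\,F$. By \cite[Proposition~38 and Remark~39]{lo}, the estimate holds when $\ell$ is the least number of facial reduction steps needed to reach the partial polyhedral Slater condition, and this number is at most $d(F)$. It is also at most $\rank F-\rank\bar y$, since each step passes to a face of smaller rank that still contains $\bar y$.\h

\begin{Lemma}{\bf(error bound with the first reduction step separated).}\label{eb2}
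Let $\Th$ be irreducible with $d\ge1$, and put $\gamma:=2^{-d}$. Take $0\ne a\in\Th$ and an affine subspace $M$ that meets $\Th\cap a^\perp$. Then, for $y$ in a bounded subset of $\Th$,
$$
\dist(y;\Th\cap a^\perp\cap M)\le C\big(\la a,y\ra^\nu+\dist(y;M)^{2\gamma}\big),\qquad
\nu:=\begin{cases}\gamma&\mbox{if }\rank a=1,\\2\gamma&\mbox{if }\rank a\ge2.\end{cases}
$$
\end{Lemma}
{\bf Proof.} Let $k:=\rank a$ and $F:=\Th\cap a^\perp$. If $k=d+1$, then $F=\{0\}$ and $\|y\|\le C\la a,y\ra$, which suffices because $2\gamma\le1$. Let $k\le d$. Write $y=u\circ u$ and $u=u_1+u_{1/2}+u_0$ according to the decomposition associated with $a$. Since $Ca-c\in\Th$ for large $C$, we have
$$
C\la a,y\ra\ge\la c,u\circ u\ra=\la c\circ u,u\ra\ge\tfrac12\|u-u_0\|^2.
$$
Moreover, $u_0\circ u_0\in F$ and $y-u_0\circ u_0=(u-u_0)\circ(u+u_0)$. This gives the known estimate $\dist(y;F)\le C\la a,y\ra^{1/2}$; cf.\ \cite[Theorem~35]{lo}. Now apply Lemma~\ref{eb} with $\ell=d(F)=d-k$.\h

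Finally, we recall the {\em reduction to the vertex}. Take the above decomposition for $a=\Phi(\ox)$ and put $\Th^0:=\Th\cap\E_0$. The Schur complement $\Xi\colon\E\to\E_0$ with respect to the $\E_1$-component is defined and analytic near $a$. It satisfies $\Xi(a)=0$ and $\Xi(y+z)=\Xi(y)+z$ for $z\in\E_0$. For $y$ near $a$, we have $y\in\Th$ if and only if $\Xi(y)\in\Th^0$; see \cite{gs}. Hence $\dist(y;\Th)\le\dist(\Xi(y);\Th^0)$ near $a$. Therefore the system
\begin{equation}\label{red}
\Xi\big(\Phi(x)\big)\in\Th^0
\end{equation}
describes $\Gamma$ near $\ox$, inherits (A1) and (A2), and sends $\ox$ to the vertex of $\Th^0$. Note that $d(\Th^0)\le d(\Th)$.

\section{A Primal-Dual Estimate of the Remainder}

In this section $\Th$ is any symmetric cone, (A1) and (A2) hold, $\ox=0$, and $\Phi(0)=0$. Put
$$
A:=\nabla\Phi(0),\qquad B(v):=\tfrac12\nabla^2\Phi(0)(v,v),\qquad H(\lm):=\nabla^2\la\lm,\Phi\ra(0),
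$$
so that $\la\lm,B(v)\ra=\frac12\la H(\lm)v,v\ra$. The {\em multiplier set} and the {\em critical cone} are
$$
\Lambda:=(-\Th)\cap M\ \mbox{ with }\ M:=\{\lm\,|\,A^*\lm=\ox^*\},\qquad
K:=\{v\,|\,Av\in\Th,\ \la\ox^*,v\ra=0\}.
$$
The set $\Lambda$ is nonempty by \eqref{mult}. For every $\mu\in\Lambda$ we have
\begin{equation}\label{AK}
AK=\Th\cap\mu^\perp\cap\rge A\qquad\mbox{and}\qquad K=A^{-1}(AK).
\end{equation}
Fix any $R\ge\kappa\|\ox^*\|+2$. Let $\sigma(v)$ be the maximum of $\la\lm,B(v)\ra$ over $\lm\in\Lambda\cap R\B$, and let $\Lambda_R(v)$ be the set of maximizers. Consider the cone
\begin{equation}\label{T0}
\T_0:=\big\{\big(v,H(\lm)v+w\big)\,\big|\,v\in K,\ \lm\in\Lambda_R(v),\ w\in N_K(v)\big\}.
\end{equation}
This is the formula for $\T$ from \cite{hms,gm}, with the multipliers restricted to a ball. We do not assume the equality $\T=\T_0$; it will follow from our estimates.

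For $\mu\in\Lambda$ and $x\in\Gamma$ near $0$ we have $\la\ox^*,x\ra\le\la\mu,Ax-\Phi(x)\ra\le C\|x\|^2$. So we can fix $\rho>0$ with
\begin{equation}\label{rho}
\|H(\lm)\|\le\tfrac\rho2\ \mbox{ for }\|\lm\|\le R,\qquad\la\ox^*,x\ra\le\tfrac\rho4\|x\|^2\ \mbox{ for }x\in\Gamma\mbox{ near }0.
\end{equation}
The function $\frac\rho2\|v\|^2+\sigma(v)$ is then strongly convex, with subdifferential $\{\rho v+H(\lm)v\,|\,\lm\in\Lambda_R(v)\}$. Let $V(h)$ be the minimizer of $\frac\rho2\|v\|^2+\sigma(v)-\la h,v\ra$ over $K$. The mapping $V$ is Lipschitz and positively homogeneous, and the optimality condition gives the Minty parametrization $\T_0=\{(V(h),h-\rho V(h))\,|\,h\in\R^n\}$. Consequently $\T_0$ is closed, and
\begin{equation}\label{minty}
\dist\big((v,p);\T_0\big)\asymp\|v-V(\rho v+p)\|\quad\mbox{for all }(v,p).
\end{equation}

The first lemma shows that one of the two estimates in Definition~\ref{order} suffices. Producing points of the graph by an auxiliary minimization is a device from \cite{go,hms}.

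\begin{Lemma}{\bf(reduction to a one-sided estimate).}\label{one}

{\bf(i)} For every small $h$ there is $\zeta=(x,u)\in\G$ with $\rho x+u=h$ and $\|\zeta\|\le C\|h\|$.

{\bf(ii)} If $q>1$ and $\dist(\zeta;\T_0)\le C\|\zeta\|^q$ for all small $\zeta\in\G$, then $\T=\T_0$ and $N_\Gamma$ has an expansion of order $q$ at $(\ox,\ox^*)$.
\end{Lemma}
{\bf Proof.} Minimize $\frac\rho2\|x\|^2-\la\ox^*+h,x\ra$ over the intersection of $\Gamma$ with a fixed small closed ball. The objective vanishes at $0$ and is at least $\frac\rho4\|x\|^2-\|h\|\|x\|$ by \eqref{rho}. Thus a minimizer satisfies $\|x\|\le4\|h\|/\rho$ and is interior to the ball for small $h$. Hence $\ox^*+h-\rho x\in N_\Gamma(x)$, which proves (i).

For (ii), take a small $\zeta_0=(v,p)\in\T_0$ and apply (i) with $h=\rho v+p$. Since $v=V(h)$, estimate \eqref{minty} gives $\|\zeta-\zeta_0\|\le C\|x-V(h)\|\le C\|\zeta\|^q\le C\|\zeta_0\|^q$. So both estimates of Definition~\ref{order} hold with $\T_0$ in place of $\T$. As $\T_0$ is a closed cone, they imply that $\T=\T_0$.\h

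We now fix notation that is used through Section~5. Take $\zeta=(x,u)\in\G$ with $t:=\|\zeta\|>0$ small. Choose $\lm$ as in \eqref{mult} for $x^*=\ox^*+u$, so that $\|\lm\|\le R-1$, and put
$$
v:=\frac xt,\qquad p:=\frac ut,\qquad y:=\frac{\Phi(x)}t,\qquad w:=\frac{A^*\lm-\ox^*}t.
$$
Then $y\in\Th$, $\lm\in-\Th$, $\la\lm,y\ra=0$, and $w\in K^*\cap\rge A^*$. By (A1),
\begin{equation}\label{taylor}
y=Av+tB(v)+O(t^2),\qquad p=H(\lm)v+w+O(t).
\end{equation}
Let $(\hat v,\hat p)$ be the point of $\T_0$ with $\rho\hat v+\hat p=\rho v+p$. Write $\hat p=H(\hat\lm)\hat v+\hat w$ with $\hat\lm\in\Lambda_R(\hat v)$ and $\hat w\in N_K(\hat v)$. All these vectors are bounded uniformly in $\zeta$. Finally, put
$$
\delta:=\|v-\hat v\|,\qquad g:=-\la\hat\lm,y\ra/t\ge0.
$$
By \eqref{minty} we have $\dist(\zeta;\T_0)\asymp t\delta$. Thus an expansion of order $1+\alpha$ follows from the bound $\delta\le Ct^\alpha$.

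\begin{Proposition}{\bf(primal-dual remainder estimate).}\label{basic}
In the above notation, $g$ is bounded and
\begin{align}
&\la w,v\ra=g-\la\lm-\hat\lm,B(v)\ra+O(t),\label{id}\\
&\delta^2+g\le C\big(\dist(\lm;\Lambda)+\dist(v;K)+t\big).\label{key}
\end{align}
Moreover, for each fixed $\mu\in\Lambda$ we have
\begin{equation}\label{res}
\dist(\lm;M)+\dist(y;\rge A)+|\la\mu,y\ra|\le Ct,\qquad\dist(v;K)\le C\big(\dist(y;AK)+t\big).
\end{equation}
\end{Proposition}
{\bf Proof.} Since $A^*\hat\lm=\ox^*$, we have $\la w,v\ra=\la\lm-\hat\lm,Av\ra/t$. Substituting $Av$ from \eqref{taylor} and using $\la\lm,y\ra=0$ gives \eqref{id}, and hence the boundedness of $g$.

Next, $p-\hat p=-\rho(v-\hat v)$. Together with \eqref{taylor}, this yields
$$
-\rho\delta^2=\la H(\lm)v-H(\hat\lm)\hat v,v-\hat v\ra+\la w-\hat w,v-\hat v\ra+O(t).
$$
The first inner product equals $\la\lm-\hat\lm,B(v)-B(\hat v)\ra+\la\lm+\hat\lm,B(v-\hat v)\ra$, and the last term here is at least $-\frac\rho2\delta^2$ by \eqref{rho}. The second inner product is at least $\la w,v\ra-\la\hat w,v\ra$, because $\la w,\hat v\ra\le0=\la\hat w,\hat v\ra$. Inserting \eqref{id}, we obtain
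$$
\tfrac\rho2\delta^2+g\le\la\lm-\hat\lm,B(\hat v)\ra+\la\hat w,v\ra+Ct.
$$
As $\hat w\in K^*$, we have $\la\hat w,v\ra\le C\dist(v;K)$. The maximality of $\hat\lm$ gives $\la\lm-\hat\lm,B(\hat v)\ra\le C\dist(\lm;\Lambda\cap R\B)$. Since $\|\lm\|\le R-1$, the last distance equals $\dist(\lm;\Lambda)$ when $\dist(\lm;\Lambda)\le1$, and it is at most $2R\,\dist(\lm;\Lambda)$ otherwise. This proves \eqref{key}.

The first estimate in \eqref{res} follows from $A^*\lm-\ox^*=tw$, from $y=Av+O(t)$, and from $-\la\mu,y\ra=\la\lm-\mu,y\ra=t\la w,v\ra+O(t)$. The second follows from \eqref{AK}, which gives $\dist(v;K)\le C\dist(Av;AK)$.\h

\section{Order of the Expansion over Symmetric Cones}

Here we prove the upper estimate. For irreducible cones, the error bounds for $\Lambda$ and $K$ are first improved in all cases but one. In the remaining case $K$ is a half-space of a subspace, and a single scalar complementarity condition determines the rate.

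\begin{Theorem}{\bf(order of the graphical expansion under MSCQ).}\label{main}
Let $\Th$ be a symmetric cone with $d(\Th)\ge1$, and let {\rm(A1)} and {\rm(A2)} hold at $\ox\in\Gamma$. Then for every $\ox^*\in N_\Gamma(\ox)$ the mapping $N_\Gamma$ has an expansion of order $1+\alpha(\Th)$ at $(\ox,\ox^*)$, with $\alpha(\Th)$ from \eqref{alpha}. If $\Phi(\ox)=0$, then $\T$ is the cone \eqref{T0}.
\end{Theorem}
{\bf Proof.} We translate $\ox$ to the origin and proceed in three steps.

{\bf Step~1:} {\em If $\Phi(\ox)=0$, then $\delta\le Ct^{2^{-d-1}}$ for any symmetric cone, including the case $d=0$.} Fix $\mu\in\Lambda$. By \eqref{res}, the point $\lm\in-\Th$ is within $Ct$ of $M$, and the point $y\in\Th$ is within $Ct$ of the subspace $\mu^\perp\cap\rge A$. Lemma~\ref{eb} with $F=\Th$, together with \eqref{AK} and \eqref{res}, gives $\dist(\lm;\Lambda)+\dist(v;K)\le Ct^{2^{-d}}$. The claim follows from \eqref{key}.

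{\bf Step~2:} {\em If $\Phi(\ox)=0$ and $\Th$ is irreducible with $d\ge1$, then $\delta\le Ct^\alpha$ with $\alpha=\alpha(\Th)$.} Put $\gamma:=2^{-d}$ and $\beta:=\gamma/(1-\gamma)$. Then
$$
\alpha=\frac\gamma{2-\gamma},\qquad\alpha\le\gamma\le\tfrac12,\qquad2\alpha\le\beta\le2\gamma\le1.
$$
By the rank of a multiplier $\mu$ we mean that of $-\mu\in\Th$. There are three cases.

{\bf Case~1:} $\ox^*=0$. Then $0\in\Lambda$, and $\|\lm\|\le\kappa t$ by \eqref{mult}. Also $K=A^{-1}(\Th)\supset T_\Gamma(0)$. Applying (A2) at $\ve v$, dividing by $\ve$ and letting $\ve\downarrow0$, we get $\dist(v;K)\le\kappa\,\dist(Av;\Th)\le Ct$. Thus \eqref{key} gives $\delta\le Ct^{1/2}$.

{\bf Case~2:} {\em Some $\mu\in\Lambda$ has rank at least two.} Lemma~\ref{eb} applies to $\Th\cap(-M)$ with $\ell\le(d+1)-2$, so $\dist(\lm;\Lambda)\le Ct^{2\gamma}$. Lemma~\ref{eb2} with $a=-\mu$ and the subspace $\rge A$, together with \eqref{res}, gives $\dist(v;K)\le Ct^{2\gamma}$. Thus \eqref{key} gives $\delta\le Ct^\gamma$.

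{\bf Case~3:} {\em $\ox^*\ne0$ and all multipliers have rank one.} The convex set $\Lambda$ then lies in one extreme ray of $-\Th$. Since $\ox^*\ne0$, it is a singleton $\{\olm\}$, and so $\hat\lm=\olm$. Lemma~\ref{eb2} with $a=-\olm$ and \eqref{res} yield
\begin{equation}\label{pr}
\dist(v;K)\le C\big((tg)^\gamma+t^{2\gamma}\big).
\end{equation}
By Young's inequality, for each constant $C_1$ there is $C$ such that
\begin{equation}\label{young}
C_1\,\dist(v;K)\le g+Ct^\beta.
\end{equation}

The affine set $M$ does not meet $-{\rm int}\,\Th$. Separating these two sets gives a nonzero vector of $\Th$ that is orthogonal to $\olm$ and to $\ker A^*$. Hence $AK\ne\{0\}$ by \eqref{AK}. For any fixed $e\in K$ with $Ae\ne0$ we have $\la Ae,\olm\ra=0$ and $\la Ae,-\lm\ra=-t\la w,e\ra$. Lemma~\ref{eb2} with $a=Ae$ and the affine set $-M$ therefore gives
\begin{equation}\label{du}
\|\lm-\olm\|\le C\big((t|\la w,e\ra|)^\nu+t^{2\gamma}\big),
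\end{equation}
where $\nu=\gamma$ if $Ae$ has rank one and $\nu=2\gamma$ otherwise.

{\bf Case~3(i):} {\em $AK$ contains an element of rank at least two.} Then $\|\lm-\olm\|\le Ct^{2\gamma}$. Combining \eqref{key} with \eqref{young}, we get $\delta^2\le Ct^\beta\le Ct^{2\alpha}$.

{\bf Case~3(ii):} {\em All nonzero elements of $AK$ have rank one.} Then $AK$ is a ray, so $K=\ker A+\R_+e$ for a unit vector $e\perp\ker A$. Write
$$
v=v_0+se+v_\perp\ \mbox{ with }v_0\in\ker A,\ v_\perp\perp K,\qquad\omega:=-\la w,e\ra\ge0,\qquad\chi:=\min\{s_+,\omega\}.
$$
We have $\|v_\perp\|+(-s)_+\le2\,\dist(v;K)$. Since $g$ and $\omega$ are bounded, \eqref{pr} and \eqref{du} give
\begin{equation}\label{crude}
\dist(v;K)+\|\lm-\olm\|\le Ct^\gamma.
\end{equation}
Put $(v',w'):=(v_0+s_+e,\,w+\omega e)$ if $\omega\le s_+$, and $(v',w'):=(v_0,w)$ otherwise. In both cases $w'\perp\ker A$, $w'\in N_K(v')$, and $\|v-v'\|+\|w-w'\|\le\chi+2\,\dist(v;K)$. The point $(v',H(\olm)v'+w')$ belongs to $\T_0$. Comparing it with $(v,p)$ by means of \eqref{taylor}, \eqref{crude} and \eqref{minty}, we obtain
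\begin{equation}\label{chi}
\delta\le C(\chi+t^\gamma).
\end{equation}

It remains to estimate $\chi$. We have $\la w,v\ra=-s\omega+\la w,v_\perp\ra$, so \eqref{id} becomes
$$
s\omega+g=\la\lm-\olm,B(v)\ra+\la w,v_\perp\ra+O(t).
$$
By \eqref{young}, the term $\la w,v_\perp\ra$ is at most $g+Ct^\beta$. Hence
\begin{equation}\label{comp}
s\omega\le\la\lm-\olm,B(v)\ra+Ct^\beta,
\end{equation}
and \eqref{du} gives $s\omega\le C((t\omega)^\gamma+t^{2\alpha})$. Suppose that $\chi>0$. Dividing by $\omega$ and using $s\ge\chi$ and $\omega\ge\chi$, we get
$$
\chi\le C\big(t^\gamma\chi^{\gamma-1}+t^{2\alpha}\chi^{-1}\big).
$$
Thus either $\chi^{2-\gamma}\le Ct^\gamma$ or $\chi^2\le Ct^{2\alpha}$. Both alternatives give $\chi\le Ct^\alpha$, and \eqref{chi} completes Step~2.

{\bf Step~3:} {\em Conclusion.} If $\Phi(\ox)=0$, the theorem follows from Steps~1 and~2 and Lemma~\ref{one}(ii). In general, pass to the reduced system \eqref{red}. If $\Th^0=\{0\}$, then $\ox\in{\rm int}\,\Gamma$ and there is nothing to prove. If $\Th$ is reducible, Step~1 and the inequality $d(\Th^0)\le d(\Th)$ give the result. If $\Th$ is irreducible, then so is $\Th^0$. In that case we use Step~2 when $d(\Th^0)\ge1$, and Step~1, which gives the exponent $1/2\ge\alpha(\Th)$, when $d(\Th^0)=0$.\h

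\section{The Lorentz Cone: Failure of Exact Duality and the Order $4/3$}

Let $\Th=\Q:=\Q_{m+1}$ and $\Phi(\ox)=0$, with the notation of Section~3. The trace inner product is now a multiple of the Euclidean one, and we use the latter. For $v\in K$, the approximate duality theorem \cite[Theorem~4.7]{hms} concerns the linear conic programs
\begin{equation}\label{PD}
\min_{\lm\in\Lambda}\ -2\la\lm,B(v)\ra\qquad\mbox{and}\qquad\max_z\big\{\la\ox^*,z\ra\,\big|\,Az+2B(v)\in\Q\big\}.
\end{equation}
We say that {\em exact duality holds at $v$} if these programs have feasible points with equal objective values. Case (LMS2) of \cite[Proposition~4.1]{hms} is the case where $\Lambda=\{\olm\}$ with $\olm\in{\rm bd}(-\Q)\setminus\{0\}$.

\begin{Theorem}{\bf(dichotomy at the vertex of the Lorentz cone).}\label{dich}
Let $\Th=\Q$ and $\Phi(\ox)=0$, let {\rm(A1)} and {\rm(A2)} hold, and let $\ox^*\in N_\Gamma(\ox)$. The following are equivalent:

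{\bf(i)} $N_\Gamma$ has no expansion of order $3/2$ at $(\ox,\ox^*)$.

{\bf(ii)} $N_\Gamma$ has an expansion of exact order $4/3$ at $(\ox,\ox^*)$.

{\bf(iii)} {\rm(LMS2)} holds, and $\nabla^2\Phi(\ox)(v,v)\notin\rge\nabla\Phi(\ox)$ for some $v\in\ker\nabla\Phi(\ox)$.

{\bf(iv)} {\rm(LMS2)} holds, and exact duality in \eqref{PD} fails at some $v\in\ker\nabla\Phi(\ox)$.
\end{Theorem}
{\bf Proof.} We refer to the cases in Step~2 of the preceding proof, where now $\gamma=1/2$ and $\beta=1$. Case~3 is precisely (LMS2). In this case $AK$ is a nonzero subcone of the ray $\Q\cap\olm^\perp$. So we are in Case~3(ii), and $\Q\cap\olm^\perp=\R_+Ae\subset\rge A$.

Under (LMS2), the two objective values in \eqref{PD} agree at a feasible $z$ if and only if $\la\olm,Az+2B(v)\ra=0$, that is, $Az+2B(v)\in\R_+Ae$. Such a $z$ exists if and only if $B(v)\in\rge A$. Hence (iii) and (iv) are equivalent. It is clear that (ii) implies (i).

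To prove that (i) implies (iii), suppose that (iii) fails. Cases~1 and~2 give $\delta\le Ct^{1/2}$. In Case~3(ii) we now have $B(\ker A)\subset\rge A$. Thus $B(v_0)=Az$ with $z$ bounded, and $\la\lm-\olm,B(v_0)\ra=t\la w,z\ra=O(t)$. Furthermore, $\|B(v)-B(v_0)\|\le C(s_++\dist(v;K))$. Together with \eqref{crude} and \eqref{comp}, this yields
$$
s\omega\le C\big(t^{1/2}s_++t\big).
$$
If $\chi>0$, division by $s$ gives $\chi\le C(t^{1/2}+t/\chi)$. Hence $\chi\le Ct^{1/2}$, and $\delta\le Ct^{1/2}$ by \eqref{chi}. So (i) fails.

It remains to show that (iii) implies (ii). Theorem~\ref{main} gives an expansion of order $4/3$, and we prove that this order is exact. Take $\bar v\in\ker A$ with $B(\bar v)\notin\rge A$, and choose $\mu\in\ker A^*$ with $\la\mu,B(\bar v)\ra\ne0$. The pair $(\bar v,\bar p):=(\bar v,H(\olm)\bar v)$ belongs to $\T_0$, and we normalize it to have norm one. For small $\ve>0$, let $\zeta\in\G$ be given by Lemma~\ref{one}(i) with $h=\ve(\rho\bar v+\bar p)\ne0$. For this $\zeta$ we have $(\hat v,\hat p)=(\ve/t)(\bar v,\bar p)$. As $\ve\downarrow0$ we get $t\to0$ and $\delta\to0$, and so $v\to\bar v$. Since $A\hat v=0$ and $\hat p=H(\olm)\hat v$, it follows from \eqref{taylor} and \eqref{crude} that
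\begin{equation}\label{small}
\|y\|\le C(\delta+t),\qquad\omega\le\|w\|\le C(\delta+t^{1/2}).
\end{equation}

Choose orthonormal coordinates $(y_1,y_2,y_3)\in\R\times\R\times\R^{m-1}$ in which
$$
\Q=\big\{y\,\big|\,y_1,y_2\ge0,\ 2y_1y_2\ge\|y_3\|^2\big\},\qquad\olm=(0,-\theta,0),\qquad Ae=(a_1,0,0),
$$
with $\theta,a_1>0$. Since $\mu\perp Ae$, the first coordinate of $\mu$ vanishes. By \eqref{taylor}, $\la\mu,y\ra=t\la\mu,B(v)\ra+O(t^2)$. Therefore $y_2+\|y_3\|\ge C^{-1}t$ for small $\ve$, and in particular $y\ne0$.

The vector $\lm$ tends to $\olm\ne0$ and is normal to $\Q$ at $y$. Thus $y$ is a nonzero boundary point, and $\lm=-\vartheta(y_2,y_1,-y_3)$ for some $\vartheta>0$. From $\lm\to\olm$ we get $\vartheta y_1\to\theta$ and $\|y_3\|/y_1\to0$. Hence $y_2=\|y_3\|^2/(2y_1)=o(\|y_3\|)$, and so $\|y_3\|\ge C^{-1}t$. It follows that
$$
t\omega=-\la\lm,Ae\ra=a_1\vartheta y_2=a_1(\vartheta y_1)\frac{\|y_3\|^2}{2y_1^2}\ge\frac{t^2}{Cy_1^2}.
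$$
By \eqref{small}, this gives $t\le C\omega y_1^2\le C(\delta+t^{1/2})^3$. Consequently $\delta\ge C^{-1}t^{1/3}$ for all small $\ve$, which means that $\dist(\zeta;\T)\ge C^{-1}\|\zeta\|^{4/3}$.\h

\section{Extremal Examples and Applications}

We now show that Theorem~\ref{main} cannot be improved for any of the cones that it covers.

\begin{Theorem}{\bf(sharpness for every nonpolyhedral symmetric cone).}\label{sharp}
Let $\Th$ be a symmetric cone with $d(\Th)\ge1$. Then there exist a polynomial mapping $\Phi$ of degree two with $\Phi(0)=0$ and a normal $\ox^*\in N_\Gamma(0)$ such that $\Gamma$ is convex, RCQ holds at $0$, and $N_\Gamma$ has an expansion of exact order $1+\alpha(\Th)$ at $(0,\ox^*)$.
\end{Theorem}
{\bf Proof.} By the classification recalled in Section~2, for each $j$ there is a linear injection $\iota_j$ of the real symmetric matrices of order $r_j$ such that $\iota_j^{-1}(\Th_j)={\cal S}^{r_j}_+$ and $\iota_j(I)\in{\rm int}\,\Th_j$. Composition with these injections preserves $\Gamma$ and RCQ. Since $\G$ and $\T$ depend only on $\Gamma$ and $\ox^*$, we may assume that $\Th_j={\cal S}^{r_j}_+$. Order the factors so that $r_1\ge2$.

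{\bf Step~1:} {\em The constraint system.} Partition $\{1,\dots,d\}$ into sets $I_1,\dots,I_J$, some possibly empty, with $|I_j|=r_j-1$ and $d\in I_1$. Take variables $z_1,\dots,z_d,\xi$, and write $z_{d+1}:=\xi^2$. Define the arrow matrices
$$
X_j(\tau):=\begin{pmatrix}{\rm diag}(z_i)_{i\in I_j}&(z_{i+1})_{i\in I_j}\\ (z_{i+1})_{i\in I_j}^{\top}&\tau\end{pmatrix}.
$$
We have $X_j(\tau)\succeq0$ if and only if $z_i\ge0$ for $i\in I_j$ and $\tau\ge\varphi_j:=\sum_{i\in I_j}z_{i+1}^2/z_i$. Here $0/0:=0$ and $b/0:=\infty$ for $b>0$. Each $\varphi_j$ is a convex function of $(z,\xi)$ for $z\ge0$.

If $J=1$, put $x:=(z,\xi,\tau_1)$, $\Phi(x):=X_1(\tau_1)$, and $\la\ox^*,x\ra:=-\tau_1$. If $J\ge2$, put $x:=(z,\xi,\eta,\tau_1,\tau_3,\dots,\tau_J)$ and
$$
\Phi(x):=\big(X_1(\tau_1),\,X_2(\tau_1-\eta^2),\,X_3(\tau_3),\dots,X_J(\tau_J)\big),\qquad\la\ox^*,x\ra:=-2\tau_1-\sum_{j\ge3}\tau_j.
$$
In both cases $\Gamma$ is convex. Also $\la\ox^*,x\ra\le0$ on $\Gamma$, so $\ox^*\in N_\Gamma(0)$. All blocks of $Ax$ are positive definite when $z_i=1$ and the $\tau_j$ are large, so RCQ holds. Thus Theorem~\ref{main} applies.

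{\bf Step~2:} {\em The tangent cone.} Write $\lm=-(Y^1,\dots,Y^J)$ with $Y^j\succeq0$, and let $\theta_j$ be the last diagonal entry of $Y^j$. For $i\in I_j$, let $Y_{ii}$ and $Y_{i*}$ be the diagonal and last-column entries of $Y^j$ in the row indexed by $i$. The equation $A^*\lm=\ox^*$ reads
$$
Y_{11}=0,\qquad Y_{i+1,i+1}+2Y_{i*}=0\quad(1\le i<d),
$$
together with $\theta_1=1$ if $J=1$, and with $\theta_1+\theta_2=2$ and $\theta_j=1$ for $j\ge3$ if $J\ge2$. By semidefiniteness, $Y_{ii}=0$ forces the corresponding row to vanish. Induction on $i$ shows that all entries other than the $\theta_j$ are zero. So $\Lambda$ is bounded, and we take $R$ with $\Lambda\subset R\B$.

Below, subscripts on $v$, $p$ and $u$ name coordinates. The cone $K$ is given by $v_{z_1}\ge0$, $v_{z_i}=0$ for $2\le i\le d$, and $v_{\tau_j}=0$ for all $j$. The coordinates $v_\xi$ and $v_\eta$ are free. If $J=1$, then $H(\lm)=0$ on $\Lambda$. If $J\ge2$, then $\la\lm,B(v)\ra=\theta_2v_\eta^2$ on $\Lambda$, where $\theta_2$ ranges over $[0,2]$, and so $\theta_2=2$ on $\Lambda_R(v)$ whenever $v_\eta\ne0$. By \eqref{T0}, every $(v,p)\in\T$ satisfies
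\begin{equation}\label{test}
\min\{v_{z_1},-p_{z_1}\}=0\quad\mbox{if }J=1,\qquad\quad p_\eta-4v_\eta=0\quad\mbox{if }J\ge2.
\end{equation}
The left-hand sides are Lipschitz functions. Their absolute values at any point $\zeta$ are therefore at most $C\dist(\zeta;\T)$.

{\bf Step~3:} {\em A curve in the graph.} For small $\ve>0$ put $b_i:=2\ve^{2^{d-i}}$, $i=1,\dots,d$. Then $b_i^2=2b_{i-1}$ for $i\ge2$. Given $z_1>0$, define $z_{i+1}:=b_iz_i$ for $i=1,\dots,d$ and $\xi:=\sqrt{z_{d+1}}$. We have
\begin{equation}\label{chain}
z_i\le z_1,\qquad\xi^2=2^d\ve^{2^d-1}z_1,\qquad\frac{z_{i+1}^2}{z_i}=b_i^2z_i=2^{i+1}\ve^{2^d}z_1.
\end{equation}
At this point the function $\varphi:=\sum_j\varphi_j$ is smooth, and
$$
\frac{\partial\varphi}{\partial z_1}=-b_1^2=-4\ve^{2^d},\qquad\frac{\partial\varphi}{\partial z_i}=2b_{i-1}-b_i^2=0\quad(2\le i\le d),\qquad\frac{\partial\varphi}{\partial\xi}=4b_d\xi=8\ve\xi.
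$$

{\bf Case~1:} $J=1$. Take $z_1:=4\ve^{2^d}$ and $\tau_1:=\varphi$. The gradient of the active constraint $\varphi-\tau_1\le0$ is a normal $\ox^*+u\in N_\Gamma(x)$, where $u_{z_1}=-4\ve^{2^d}$, $u_\xi=8\ve\xi$, and the other coordinates of $u$ vanish. For $\zeta=(x,u)\in\G$, formulas \eqref{chain} give $\|\zeta\|\asymp\xi\asymp\ve^{2^d-1/2}$. By \eqref{test},
$$
C\dist(\zeta;\T)\ge\min\{z_1,-u_{z_1}\}=4\ve^{2^d}\asymp\|\zeta\|^{1+1/(2^{d+1}-1)}.
$$

{\bf Case~2:} $J\ge2$. Take $z_1:=\ve^{2^d+1}$. By \eqref{chain}, the term of $\varphi$ with index $d$ exceeds the sum of all the other terms by $4\ve^{2^d}z_1$. Since $d\in I_1$, we get $\varphi_1-\varphi_2\asymp\ve^{2^{d+1}+1}$. Put
$$
\eta:=\sqrt{\varphi_1-\varphi_2}\asymp\ve^{2^d+1/2},\qquad\tau_j:=\varphi_j\quad(j\ne2).
$$
The $J$ constraints $\varphi_1-\tau_1\le0$, $\varphi_2+\eta^2-\tau_1\le0$, and $\varphi_j-\tau_j\le0$ for $j\ge3$ are all active. The sum of their gradients is a normal $\ox^*+u\in N_\Gamma(x)$, where $u_{z_1}=-4\ve^{2^d}$, $u_\xi=8\ve\xi$, $u_\eta=2\eta$, and the other coordinates of $u$ vanish. Now $\xi\asymp\ve^{2^d}$, and $\zeta=(x,u)\in\G$ satisfies $\|\zeta\|\asymp\ve^{2^d}$. By \eqref{test},
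$$
C\dist(\zeta;\T)\ge|u_\eta-4\eta|=2\eta\asymp\|\zeta\|^{1+2^{-d-1}}.
$$
In both cases the order is exact.\h

\begin{Remark}{\bf(affine data).}\label{affine}
{\rm For $J\ge2$ the same order occurs with affine data, at the cost of two more three-dimensional Lorentz constraints. In the example, replace $\xi^2$ and $\eta^2$ by new variables $\xi'$ and $\eta'$, and add the constraints
$$
(1+\xi',1-\xi',2\xi)\in\Q_3,\qquad(1+\eta',1-\eta',2\eta)\in\Q_3.
$$
They are equivalent to $\xi'-\xi^2\ge0$ and $\eta'-\eta^2\ge0$. In the latter form we obtain a system over $\Th\times\R^2_+$ that satisfies RCQ and has the same $d$, so Theorem~\ref{main} gives the order $1+2^{-d-1}$. In Step~2 the two new multipliers are $0$ and $-\theta_2$, and thus \eqref{test} still holds. In Step~3 take $\xi'=\xi^2$ and $\eta'=\eta^2$, and give the gradients of $\xi^2-\xi'$ and $\eta^2-\eta'$ the weights $2b_d$ and $1$. The new coordinates of $u$ vanish and the old ones are unchanged, so the order is exact.

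In particular, for each $N\ge4$ there is a strictly feasible system of $N$ {\em linear} second-order cone constraints with exact order $1+2^{-N+1}$. By Theorem~\ref{main}, no system of $N$ second-order cone constraints satisfying (A1) and (A2) has exact order below $1+2^{-N-1}$. For comparison, the exponent in the construction of \cite{cms} with $N$ cones is about $2^{-(N+1)/2}$.}
\end{Remark}

Next we translate these results to the metric projection $\Pi_\Gamma$.

\begin{Corollary}{\bf(remainder in the directional expansion of the projection).}\label{proj}
Under the assumptions of Theorem~{\rm\ref{main}}, let $\Gamma$ be convex and put $\bar p:=\ox+\ox^*$. Then $\Pi_\Gamma$ is directionally differentiable at $\bar p$, and
$$
\Pi_\Gamma(\bar p+h)=\ox+\Pi'_\Gamma(\bar p;h)+O\big(\|h\|^{1+\alpha(\Th)}\big)\quad\mbox{as }h\to0.
$$
For the sets in Theorem~{\rm\ref{sharp}}, the symbol $O$ cannot be replaced by $o$. The same is true for every convex $\Gamma$ in the setting of Theorem~{\rm\ref{dich}} that satisfies condition {\rm(iii)} there.
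\end{Corollary}
{\bf Proof.} The linear isomorphism ${\cal L}(x,u):=(x+u,x)$ maps $\G$ onto the graph of the nonexpansive mapping $D(h):=\Pi_\Gamma(\bar p+h)-\ox$. By the Arzel\`a--Ascoli theorem, the quotients $D(\ve\,\cdot)/\ve$ have locally uniform cluster points as $\ve\downarrow0$. The two estimates in Definition~\ref{order} show that each cluster point has the graph ${\cal L}(\T)$. So the quotients converge to a nonexpansive mapping $P=\Pi'_\Gamma(\bar p;\cdot)$ with this graph. For $\zeta\in\G$ with ${\cal L}\zeta=(h,D(h))$ we then have $\|\zeta\|\asymp\|h\|$ and $\dist(\zeta;\T)\asymp\|D(h)-P(h)\|$. All the assertions follow.\h

Finally, consider the variational system $S(p):=\{x\,|\,p\in f(x)+N_\Gamma(x)\}$. It is {\em isolatedly calm} at $(\bar p,\ox)\in\gph S$ if $\|x-\ox\|\le C\|p-\bar p\|$ for all nearby $(p,x)\in\gph S$. For the Lorentz cone this property is characterized in \cite[Theorem~6.2]{hms}. The next result says how well the linearized system describes the solutions.

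\begin{Corollary}{\bf(accuracy of linearization for isolatedly calm systems).}
Let $d(\Th)\ge1$, let {\rm(A1)} and {\rm(A2)} hold, let $f\colon\R^n\to\R^n$ be ${\cal C}^2$-smooth, and let $S$ be isolatedly calm at $(\bar p,\ox)$. Put $\ox^*:=\bar p-f(\ox)$. Then for every $(p,x)\in\gph S$ near $(\bar p,\ox)$ there are $h$ and $v$ with
$$
h\in\nabla f(\ox)v+DN_\Gamma(\ox,\ox^*)(v),\qquad\|p-\bar p-h\|+\|x-\ox-v\|\le C\|p-\bar p\|^{1+\alpha(\Th)}.
$$
For each such $\Th$, the exponent cannot be increased, even when $f(x)=x$.
\end{Corollary}
{\bf Proof.} The point $\zeta:=(x-\ox,\,p-f(x)-\ox^*)$ belongs to $\G$, and $\|\zeta\|\le C\|p-\bar p\|$ by isolated calmness. Theorem~\ref{main} gives $(v,v^*)\in\T$ within $C\|\zeta\|^{1+\alpha(\Th)}$ of $\zeta$. Put $h:=\nabla f(\ox)v+v^*$, and note that the Taylor remainder of $f$ is $O(\|\zeta\|^2)$. If $f(x)=x$ and $\Gamma$ is the set from Theorem~\ref{sharp}, then $S=\Pi_\Gamma$ and $v=\Pi'_\Gamma(\bar p;h)$. Since $\Pi'_\Gamma(\bar p;\cdot)$ is nonexpansive, a larger exponent would contradict Corollary~\ref{proj}.\h

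\section{Concluding Remarks}

Under MSCQ and a Lipschitz condition on the Hessian, the graphical derivative formula of \cite{hms} always holds with a power remainder. Its worst-case order over a nonpolyhedral symmetric cone depends only on the number $d$ and on whether the cone is irreducible. The formula itself extends to products of Lorentz cones, but each additional cone in a product halves the worst-case exponent. For one Lorentz cone, the loss of exact duality described in Theorem~\ref{dich} is visible in the mapping $N_\Gamma$ itself.

Our estimates are made at a fixed reference pair, and we do not claim that the constants are uniform near it. The upper estimates concern the derivative at that pair and do not assert semismoothness. Two questions remain open here. The first is the exact worst-case exponent for affine data, which Remark~\ref{affine} determines within a factor of four for $N\ge4$ Lorentz cones. The second is a description, analogous to Theorem~\ref{dich}, of all the extremal systems for cones of higher rank.

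\end{document}
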